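\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\KL}[2]{D\left(#1\|#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{On the Attainable Training and Test Errors\\ of Gibbs Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gibbs algorithms (GAs) are trained upon several aggregations of some datasets and evaluated on each dataset. The question of which tables of training and test errors can result, up to an additive constant per dataset, is studied. Every such table satisfies a family of linear cyclic inequalities. Their strict versions are shown to be sufficient if and only if there are at most three GAs or the weights that the GAs give to the datasets are affinely independent. In all other cases, further constraints exist and are necessarily nonlinear. For two datasets, their aggregation and the prior, two sharp constraints of this kind are obtained, which limit how much one dataset can help or harm the performance on the other. For one dataset and four equally spaced inverse regularization factors, the attainable tables are described in closed form. In general, recognizing them is NP-hard. As a byproduct, the GA trained upon the aggregation of $k$ datasets is shown, under proportional regularization, to be worse than the average of the local GAs by a factor of at most $k/(k-1)$, which is optimal.
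\end{abstract}

\section{Introduction}

The Gibbs algorithm (GA) draws a model from the measure that minimizes the expected empirical risk plus a relative entropy penalty \cite{PerlazaTIT}. In \cite{Validation}, Perlaza, Esnaola, Bisson and Poor train GAs upon two datasets and upon their aggregation, and evaluate each GA on each dataset, without statistical assumptions on the data. The outcome is a table of training and test errors. Differences between its entries are expressed there in terms of relative entropies, and one inequality involving only the entries is deduced: a weighted sum of the two test errors is at least the corresponding sum of the two training errors \cite[Corollary~3]{Validation}.

This raises the following questions. Is that inequality the only constraint on the table? If not, which tables occur? Does the table carry any trace of the fact that the regularizer is a relative entropy? The answers determine what can be inferred about an error that has not been measured, e.g., that of a GA yet to be trained upon an aggregated dataset, from those that have.

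Existing results go from a given learning problem to its errors. Exact expressions for the generalization error appear in \cite{Aminian,PerlazaTIT,Gaps}. In \cite{Nested,Unified}, GAs trained upon weighted aggregations are built from local GAs, and Pythagorean identities among such measures are derived. The inverse problem does not seem to have been considered. It asks whether finitely many prescribed gradients can be interpolated by a log-partition function. For arbitrary convex functions, the interpolation condition is cyclic monotonicity \cite{Rockafellar,Rochet}, and for smooth strongly convex functions it is given in \cite{Taylor}. The closest result for log-partition functions is due to Pomatto, Strack and Tamuz \cite{PST}, who show that the pairwise relative entropies of finitely many measures can be varied independently of each other. Their measures are unconstrained, whereas aggregation imposes log-linear relations among GAs.

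This paper determines exactly when cyclic monotonicity suffices for GAs (Theorem~\ref{ThDichotomy}). The three GAs of \cite{Validation} with a common prior are such a case, and their errors obey exactly five inequalities (Corollary~\ref{CorFive}). With four or more GAs, any affine dependence among their weights creates additional constraints, none of which is linear (Theorem~\ref{ThCold}). These constraints separate the GA from general regularized empirical risk minimization. They are made explicit in two settings with four GAs (Theorems~\ref{ThTransfer} and~\ref{ThFour}), and are NP-hard to check in general (Theorem~\ref{ThHard}). The role of affine independence has an analogue in certificates of nonnegativity for signomials \cite{MCW}, although those results are not used here.

\section{Problem Formulation}

Let $\set{M}$, $\set{X}$ and $\set{Y}$ be sets of models, patterns and labels. Let $f:\set{M}\times\set{X}\to\set{Y}$ be a predictor and let $\ell$ be a nonnegative loss with $\ell(y,y)=0$. Consider $k$ \emph{constituent datasets} $\vect{z}_1,\ldots,\vect{z}_k$ of sizes $n_1,\ldots,n_k$. The empirical risk and the expected empirical risk on $\vect{z}_i$ are
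\begin{equation}
\sL_i(\theta)=\frac{1}{n_i}\sum_{(x,y)\in\vect{z}_i}\ell(f(\theta,x),y)
\quad\text{and}\quad
\sR_i(P)=\int \sL_i\,\dd P .
\end{equation}
The aggregation of all constituent datasets has size $n_0=\sum_i n_i$ and expected empirical risk $\sR_0=\sum_i\frac{n_i}{n_0}\sR_i$. All GAs share a $\sigma$-finite prior $Q$ on $\set{M}$, under which $\sL=(\sL_1,\ldots,\sL_k)$ is finite almost everywhere. These objects together are referred to as a \emph{learning problem}.

\subsection{Notation}

The $i$-th entry of $u\in\reals^k$ is $u(i)$, the canonical basis is $e_1,\ldots,e_k$, and $\vect{1}=\sum_i e_i$. Logarithms are natural. The relative entropy is denoted by $\KL{P}{P'}$ and the Jeffreys divergence by $J(P,P')=\KL{P}{P'}+\KL{P'}{P}$.

\subsection{Designs and Tables}

The GA with \emph{weight vector} $t\in[0,+\infty)^k$ is the probability measure whose density with respect to $Q$ is proportional to $\exp(-\ip{t}{\sL})$. Training upon the aggregation of the datasets indexed by $\set{S}$, with regularization factor $\lambda$, corresponds to
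\begin{equation}
t=\frac{\sum_{i\in\set{S}}n_ie_i}{\lambda\sum_{i\in\set{S}}n_i}.
\end{equation}
As in \cite{Validation}, the regularization is \emph{proportional} if $\lambda\sum_{i\in\set{S}}n_i$ has the same value $\lambda_0n_0$ for all the GAs involved.

A \emph{design} is a family of $m\geq2$ distinct weight vectors $t_1,\ldots,t_m$. The span of the differences $t_a-t_b$ is denoted by $\set{V}$, and the orthogonal projection onto $\set{V}$ by $\Pi$. A \emph{table} is a family $r=(r_1,\ldots,r_m)$ of \emph{columns} in $\reals^k$. In the table of a learning problem, $r_a(i)$ is the expected empirical risk on $\vect{z}_i$ of the GA with weight vector $t_a$. These GAs are assumed to exist and the entries to be finite. Such a table depends only on the image of $Q$ under $\sL$, which motivates the next definition.

\begin{definition}[Attainable Table]\label{DefAttainable}
Let $\mu$ be a nonzero Borel measure on $\reals^k$ such that $\int(1+|u|)e^{-\ip{t_a}{u}}\dd\mu(u)<+\infty$ for all $a$, and let
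\begin{equation}\label{EqTilt}
K_a=\log\int e^{-\ip{t_a}{u}}\dd\mu(u),\qquad \dd P_a(u)=e^{-\ip{t_a}{u}-K_a}\dd\mu(u).
\end{equation}
The table with columns $r_a=\int u\,\dd P_a(u)$ is said to be \emph{generated} by $\mu$. A table is \emph{attainable} if some measure generates it.
\end{definition}

\begin{lemma}\label{LemBasic}
Every attainable table is generated by a measure with at most $mk+1$ atoms, and sums of attainable tables are attainable. A table $r$ is attainable if and only if, for some $v\in\reals^k$, the table $(r_a+v)_a$ is that of a learning problem.
\end{lemma}
\begin{IEEEproof}
The first claim follows the argument of \cite{Richter}. The function $\Phi(u)=\big((u-r_a)e^{\ip{t_1-t_a}{u}}\big)_a\in\reals^{mk}$ has mean zero under $P_1$. The mean of an integrable random vector lies in the convex hull of its range. Hence, by Carath\'eodory's theorem, $\sum_j\pi_j\Phi(u_j)=0$ for a convex combination of at most $mk+1$ points. The measure with mass $\pi_je^{\ip{t_1}{u_j}}$ at $u_j$ generates $r$. Convolving two finitely supported measures adds their tables.

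The table of a learning problem is generated by the image of $Q$ under $\sL$, and translating a measure by $v$ adds $v$ to every column. Conversely, translate a finitely supported generating measure into $[0,+\infty)^k$, call it $Q$, and let $\set{M}$ be its support. Let $f(\theta,i)=\theta(i)$ and $\ell(y,y')=|y-y'|$, and let $\vect{z}_i$ consist of $n_i$ copies of $(i,0)$. Then, $\sL(\theta)=\theta$.
\end{IEEEproof}

Attainability thus concerns differences between errors on the same dataset. The figures of merit in \cite[Theorems~2--5]{Validation} are all differences of this kind.

\subsection{Cyclic Inequalities}

From \eqref{EqTilt}, it follows that
\begin{align}
\KL{P_b}{P_a}&=\ip{t_a-t_b}{r_b}+K_a-K_b,\label{EqKL}\\
J(P_a,P_b)&=\ip{t_a-t_b}{r_b-r_a}.\label{EqJ}
\end{align}
The equality in \eqref{EqJ} is \cite[Corollary~2]{Validation} written for general weights. It shows that all Jeffreys divergences can be read from the table.

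\begin{definition}[Cyclic Monotonicity]
A table is \emph{cyclically monotone} (CM) if, for all $N\geq2$ and all distinct indices $a_1,\ldots,a_N$, with $a_{N+1}=a_1$,
\begin{equation}\label{EqCycle}
\sum_{j=1}^N\ip{t_{a_j}}{r_{a_{j+1}}-r_{a_j}}\geq0 .
\end{equation}
It is \emph{strictly} CM if all these inequalities are strict.
\end{definition}

The following lemma collects classical facts \cite{Rockafellar,Rochet}.

\begin{lemma}\label{LemCM}
A table is CM (respectively, strictly CM) if and only if there exist reals $c_1,\ldots,c_m$ such that the numbers
\begin{equation}\label{EqGaps}
d_{ba}\triangleq\ip{t_a}{r_b-r_a}+c_b-c_a,\qquad a\neq b,
\end{equation}
are all nonnegative (respectively, positive). Every attainable table is CM, and it is strictly CM if its columns are distinct.
\end{lemma}
\begin{IEEEproof}
Summing \eqref{EqGaps} along a cycle yields the sum in \eqref{EqCycle}. Conversely, give the arc $a\to b$ the length $\ip{t_a}{r_b-r_a}-\epsilon$, with $\epsilon=0$ in the CM case and $\epsilon>0$ small in the strict case, so that no cycle has negative length. If $c_a$ is the least length of a walk starting at $a$, then $d_{ba}\geq\epsilon$. Finally, for an attainable table, \eqref{EqKL} shows that the sum in \eqref{EqCycle} equals $\sum_j\KL{P_{a_{j+1}}}{P_{a_j}}$, and measures with distinct means are distinct.
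\end{IEEEproof}

The condition $d_{ba}\geq0$ states that the index $a$ minimizes $\ip{t_a}{r_b}+c_b$ over $b$. Therefore, the CM tables are those produced by empirical risk minimization with an \emph{arbitrary} common regularizer, whose value at the $b$-th solution is $c_b$. Any further constraint reflects the use of the relative entropy.

\section{Sufficiency of the Cyclic Inequalities}

Two lemmas are needed. Apart from the linear independence, the first one is essentially \cite[Lemma~2 of the arXiv version]{PST}. A proof is included for completeness.

\begin{lemma}\label{LemKLMatrix}
Given positive reals $(d_{ba})_{a\neq b}$, there exist linearly independent probability measures $P_1,\ldots,P_m$ with full support on a finite set such that $\KL{P_b}{P_a}=d_{ba}$ for all $a\neq b$.
\end{lemma}
\begin{IEEEproof}
Let $\set{D}$ be the set of arrays $(\KL{P_b}{P_a})_{a\neq b}$ obtained from measures with full support on finite sets. Taking products adds arrays. Multiplying all measures by $\alpha\in(0,1)$ and placing mass $1-\alpha$ on a new point multiplies the array by $\alpha$. Hence, $\set{D}$ is a convex cone. Fix $a\neq b$, and consider Bernoulli measures with parameter $\epsilon$ for $P_b$, $e^{-1/\epsilon}$ for $P_a$, and $\epsilon^2$ for all the others. As $\epsilon\to0$, $\KL{P_b}{P_a}$ tends to one and all other entries tend to zero. The closure of $\set{D}$ thus contains the nonnegative orthant. A convex set and its closure have the same interior, so $\set{D}$ contains all positive arrays.

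Now let $P'_a$ be the mixture of the uniform measure on $\{1,\ldots,m\}$ and the point mass at $a$, with weights $1-\epsilon$ and $\epsilon$. These measures are linearly independent, and for small $\epsilon>0$ the array $d_{ba}-\KL{P'_b}{P'_a}$ is positive. If the measures $P''_a$ realize this array, the products $P'_a\otimes P''_a$ have the required properties.
\end{IEEEproof}

The second lemma describes limits of attainable tables.

\begin{lemma}\label{LemLimit}
Let $r$ be a limit of attainable tables. Then, some measure $\mu$ concentrated on $\set{V}$ generates a table $h$ such that, for all $a$ and $b$,
\begin{equation}\label{EqNormal}
\ip{t_a-t_b}{r_b-h_b}\geq0 .
\end{equation}
Moreover, if $r_a=r_b$, then
\begin{equation}\label{EqFlat}
\ip{t_a-t_b}{u-r_b}=0\quad\text{for $\mu$-almost all }u.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $r^n\to r$ be attainable tables, with constants $K^n_a$ as in \eqref{EqTilt}. Let $P^n_a$ be the images under $\Pi$ of the corresponding probability measures. Then,
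\begin{equation}\label{EqLLR}
\log\frac{\dd P^n_b}{\dd P^n_a}(u)=\Lambda^n_{ba}(u)\triangleq\ip{t_a-t_b}{u}+K^n_a-K^n_b .
\end{equation}
The right-hand side of \eqref{EqKL} is nonnegative for both orders of $a$ and $b$. Hence, the differences $K^n_a-K^n_b$ are bounded, and so are the relative entropies. The function $\exp(-\Lambda^n_{ba})$ has mean one under $P^n_b$ and dominates the negative part of $\Lambda^n_{ba}$, which gives
\begin{equation}
\int|\Lambda^n_{ba}|\,\dd P^n_b\leq\KL{P^n_b}{P^n_a}+2 .
\end{equation}
For fixed $b$, the vectors $t_a-t_b$ span $\set{V}$. Thus, $\int|u|\,\dd P^n_b$ is bounded in $n$.

Along a subsequence, the differences $K^n_a-K^n_b$ converge to reals $\kappa_{ab}$, and each $P^n_b$ converges weakly to a probability measure $P_b$ on $\set{V}$ with a finite mean $h_b$. Testing \eqref{EqLLR} against continuous functions with compact support shows that $\dd P_b=e^{\ip{t_a-t_b}{u}+\kappa_{ab}}\dd P_a$. Hence, $\dd\mu=e^{\ip{t_1}{u}}\dd P_1$ generates $h$. The joint lower semicontinuity of the relative entropy under weak convergence \cite{Posner} yields
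\begin{equation}
\ip{t_a-t_b}{h_b}+\kappa_{ab}=\KL{P_b}{P_a}\leq\lim_n\KL{P^n_b}{P^n_a}=\ip{t_a-t_b}{r_b}+\kappa_{ab},
\end{equation}
which is \eqref{EqNormal}. Finally, from \eqref{EqJ},
\begin{equation}
\ip{t_a-t_b}{r_b-r_a}=J(P_a,P_b)+\ip{t_a-t_b}{r_b-h_b}+\ip{t_b-t_a}{r_a-h_a}.
\end{equation}
If $r_a=r_b$, the three nonnegative terms on the right vanish. Then $P_a=P_b$, so $\ip{t_a-t_b}{u}$ is almost everywhere equal to its mean $\ip{t_a-t_b}{h_b}=\ip{t_a-t_b}{r_b}$.
\end{IEEEproof}

The following theorem is the main result.

\begin{theorem}\label{ThDichotomy}
Consider a design $t_1,\ldots,t_m$.
\begin{enumerate}
\item[(a)] If $m\leq3$ or the design is affinely independent, every strictly CM table is attainable. In particular, a table with distinct columns is attainable if and only if it is strictly CM.
\item[(b)] Otherwise, there exists a nonempty open set of strictly CM tables none of which is attainable.
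\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part (a).} Let $r$ be strictly CM. It suffices to find linearly independent probability measures $P_a$ on a countable set $\Omega$ and a function $\xi:\Omega\to\set{V}$ such that, for all $a$,
\begin{equation}\label{EqLift}
\frac{\dd P_a}{\dd P_1}\propto e^{-\ip{t_a-t_1}{\xi}}\quad\text{and}\quad\int\xi\,\dd P_a=\Pi r_a .
\end{equation}
Indeed, linear independence provides a finitely supported function $\xi':\Omega\to\set{V}^\perp$ with $\int\xi'\dd P_a=r_a-\Pi r_a$ for all $a$. The image under $\xi+\xi'$ of the measure $e^{\ip{t_1}{\xi+\xi'}}\dd P_1$ then generates $r$.

Assume first that the design is affinely independent. Take $c_a$ and $d_{ba}>0$ from Lemma~\ref{LemCM} and set $K_a=-\ip{t_a}{r_a}-c_a$, so that $d_{ba}=\ip{t_a-t_b}{r_b}+K_a-K_b$. Take the measures $P_a$ from Lemma~\ref{LemKLMatrix}. Since the vectors $t_a-t_1$, with $a\geq2$, form a basis of $\set{V}$, the equations
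\begin{equation}
\ip{t_a-t_1}{\xi(\omega)}=\log\frac{P_1(\omega)}{P_a(\omega)}+K_1-K_a
\end{equation}
define $\xi(\omega)\in\set{V}$, and the first condition in \eqref{EqLift} holds. Subtracting the equations for $a$ and $b$ and integrating gives
\begin{equation}
\int\ip{t_a-t_b}{\xi}\,\dd P_b=d_{ba}+K_b-K_a=\ip{t_a-t_b}{r_b}
\end{equation}
for all $a\neq b$, which is the second condition.

The only remaining case is that of three collinear points. After relabeling, $t_a=t_1+\tau_av$, with $|v|=1$ and $0=\tau_1<\tau_2<\tau_3$. The cycles of length two give $\ip{v}{r_1}>\ip{v}{r_2}>\ip{v}{r_3}$. Let $P_a$ be the law of two independent Poisson variables $N_+$ and $N_-$ with means $\gamma_+e^{-s\tau_a}$ and $\gamma_-e^{s\tau_a}$, where $s>0$. Let $\xi=(\gamma_0+sN_+-sN_-)v$. The first condition in \eqref{EqLift} holds, and the three measures are linearly independent by a Vandermonde argument. The two successive decrements of $\int\ip{v}{\xi}\dd P_a$ form the vector
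\begin{equation}
s\gamma_+\big(1-e^{-s\tau_2},\,e^{-s\tau_2}-e^{-s\tau_3}\big)+s\gamma_-\big(e^{s\tau_2}-1,\,e^{s\tau_3}-e^{s\tau_2}\big).
\end{equation}
As $s\to+\infty$, the directions of the two terms tend to $(1,0)$ and $(0,1)$. Hence, for large $s$, some positive $\gamma_+$ and $\gamma_-$ reproduce the decrements of $\ip{v}{r_a}$. A choice of $\gamma_0$ then yields the second condition. The last claim of (a) follows from Lemma~\ref{LemCM}.

\emph{Part (b).} It suffices to find a CM table $r$ that is not a limit of attainable tables. Indeed, replacing $r_a$ by $r_a-\eta t_a$ adds $\frac{\eta}{2}\sum_j|t_{a_{j+1}}-t_{a_j}|^2$ to the sum in \eqref{EqCycle}. For small $\eta>0$, the new table is strictly CM and lies outside the closure of the attainable tables, and both conditions are open.

Suppose that the indices are partitioned into $\set{A}$ and $\set{B}$, and that $w\in\set{V}$ and $\gamma\in\reals$ satisfy $\ip{w}{t_a}<\gamma<\ip{w}{t_b}$ for all $a\in\set{A}$ and $b\in\set{B}$. Then, the table
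\begin{equation}\label{EqTwoValued}
r_a=w\ \text{ for }a\in\set{A},\qquad r_b=0\ \text{ for }b\in\set{B}
\end{equation}
is CM, by Lemma~\ref{LemCM} with $c_a=-\gamma$ on $\set{A}$ and $c_b=0$ on $\set{B}$. For the choices below, assume that this table is a limit of attainable tables, and let $\mu$ and $h$ be given by Lemma~\ref{LemLimit}.

If $\dim\set{V}=1$, take any nonzero $w\in\set{V}$. Since $m\geq4$, the value of $\gamma$ can be chosen such that both classes have at least two elements. Then \eqref{EqFlat} gives both $u=w$ and $u=0$ almost everywhere, which is a contradiction.

If $\dim\set{V}\geq2$, some facet of the convex hull of the design omits at least two design points. To see this, note that every design point is omitted by some facet. If each facet omitted only one, every design point would lie outside the affine hull of the others, and the design would be affinely independent. Let $\set{A}$ index the points on such a facet, let $\nu\in\set{V}$ be its inner normal, and let $v=t_b-t_{b'}$ for distinct $b,b'\in\set{B}$. For every $y\in\set{V}$ and all small $\epsilon>0$, the vector $w=\nu+\epsilon y$ separates $\set{A}$ from $\set{B}$ as required. The differences of the points indexed by $\set{A}$ span $\set{V}\cap\nu^\perp$. Hence, \eqref{EqFlat} gives, almost everywhere,
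\begin{equation}\label{EqLine}
u\in\epsilon y+\reals\nu\quad\text{and}\quad\ip{v}{u}=0 .
\end{equation}
If $\ip{v}{\nu}=0$, the choice $y=v$ makes \eqref{EqLine} impossible. If $\ip{v}{\nu}\neq0$, choose a nonzero $y\in\set{V}$ orthogonal to $v$. Since the vectors $t_a-t_b$ span $\set{V}$, its sign can be chosen such that $\ip{t_a-t_b}{y}>0$ for some index $a$. Now \eqref{EqLine} forces $u=\epsilon y$ almost everywhere. Thus, $h_b=\epsilon y$ and $\ip{t_a-t_b}{r_b-h_b}<0$, which contradicts \eqref{EqNormal}.
\end{IEEEproof}

As an illustration, consider cross-validation with $k\geq3$ equal folds, followed by training upon all the data. Under proportional regularization, the weight vectors are a common multiple of $\vect{1}-e_1,\ldots,\vect{1}-e_k$ and $\vect{1}$, and part~(a) applies. If a single regularization factor is used instead, the last weight vector is the barycenter of the others, and part~(b) applies.

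The construction in part~(a) puts no a priori bound on the losses and determines the errors only up to a constant per dataset. The following theorem removes both limitations, for all designs, when the regularization factors are small.

\begin{theorem}\label{ThCold}
Let $r$ be a strictly CM table for the design $t_1,\ldots,t_m$, with entries in $(0,1)$. For all sufficiently large $\beta$, there exists a learning problem with $m$ models and losses in $[0,1]$ whose table for the design $\beta t_1,\ldots,\beta t_m$ is exactly $r$.
\end{theorem}
\begin{IEEEproof}
Take $c_a$ from Lemma~\ref{LemCM}. Let $\set{U}$ be the set of tuples $\vect{u}=(u_1,\ldots,u_m)$ with $|u_b-r_b|\leq\eta$ for all $b$. For sufficiently small $\eta>0$ and $\gamma>0$, every such tuple consists of distinct points of $[0,1]^k$ and satisfies $\ip{t_a}{u_b-u_a}+c_b-c_a\geq\gamma$ for all $a\neq b$. For the scaled design, the measure with mass $e^{-\beta c_b}$ at $u_b$ therefore generates a table $\vect{u}+E(\vect{u})$, where $E$ is continuous and each of its columns has norm at most $m\sqrt{k}\,e^{-\beta\gamma}$. For large $\beta$, the map $\vect{u}\mapsto r-E(\vect{u})$ sends $\set{U}$ into itself, and Brouwer's theorem provides a fixed point. The corresponding measure generates $r$, and the construction in Lemma~\ref{LemBasic} applies without translation.
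\end{IEEEproof}

A table $r$ is attainable for the scaled design if and only if $\beta r$ is attainable for the original one. Hence, for every design, all large multiples of a strictly CM table are attainable. It follows that a linear inequality satisfied by all attainable tables is satisfied by all CM tables. The additional constraints in Theorem~\ref{ThDichotomy}(b) are thus nonlinear.

\section{Constraints Beyond the Cyclic Inequalities}

\subsection{Two Datasets, their Aggregation and the Prior}

Let $k=2$ and let $Q$ be a probability measure with $\sR_0(Q)<+\infty$. Let $P_1$, $P_2$ and $P_0$ be the GAs trained upon $\vect{z}_1$, $\vect{z}_2$ and their aggregation, under proportional regularization. Their weight vectors are $t_1=e_1/\lambda_1$, $t_2=e_2/\lambda_2$ and $t_0=t_1+t_2$. Together with the weight vector $0$ of $Q$, they form a parallelogram.

Define the increasing function $\psi:[0,+\infty)\to[0,+\infty)$ by
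\begin{equation}
\psi(4y\tanh y)=\sinh y,\qquad y\geq0 .
\end{equation}
Let $\phi(P,P')=\arccos\int\sqrt{\dd P\,\dd P'}$. This is the angle between the square roots of the densities, so it satisfies the triangle inequality. The following auxiliary lemma compares two $f$-divergences, a type of problem solved in general in \cite{HV}.

\begin{lemma}\label{LemAngle}
If $J=J(P,P')$ is finite, then $\phi=\phi(P,P')$ satisfies $\tan\phi\leq\psi(J)$ and $2\phi\leq\sqrt{J}$.
\end{lemma}
\begin{IEEEproof}
Let $Y=\frac12|\log\frac{\dd P}{\dd P'}|$. Under $\frac12(P+P')$, it holds that $\cos\phi=\E[\sech Y]$ and $J=4\,\E[Y\tanh Y]$. Define $G$ on $(0,1]$ by $G(\sech y)=y\tanh y$. Then, $-G'(\sech y)=\cosh y+y/\sinh y$. The derivative of this expression with respect to $y$ is $\cosh y\,(\sinh y\cosh y-y)/\sinh^2y>0$, so $G$ is decreasing and convex. Writing $J=4y\tanh y$, Jensen's inequality gives $\cos\phi\geq\sech y$, that is, $\tan\phi\leq\sinh y$. Consequently, $\phi\leq\int_0^y\sech s\,\dd s\leq\sqrt{y\tanh y}$, by the Cauchy--Schwarz inequality.
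\end{IEEEproof}

The following theorem bounds two effects of $\vect{z}_2$ on the performance over $\vect{z}_1$. The first is the margin by which the GA trained upon $\vect{z}_2$ can beat the GA trained upon $\vect{z}_1$ itself. The second is the margin by which the GA trained upon both datasets can be worse than no training at all.

\begin{theorem}\label{ThTransfer}
Let $g=\sqrt{\sR_1(Q)-\sR_1(P_1)}+\sqrt{\sR_1(P_2)-\sR_1(P_0)}$. Then,
\begin{align}
\sR_1(P_1)-\sR_1(P_2)&\leq\sqrt{\lambda_1}\;g\;\psi\big(J(Q,P_0)\big),\label{EqHelp}\\
\sR_1(P_0)-\sR_1(Q)&\leq\sqrt{\lambda_1}\;g\;\psi\big(J(P_1,P_2)\big).\label{EqHarm}
\end{align}
For each inequality and each $j>0$, there is a sequence of learning problems with two models along which the argument of $\psi$ tends to $j$ and the ratio of the two sides tends to one.
\end{theorem}
\begin{IEEEproof}
From \eqref{EqJ}, both radicands are nonnegative and $g/\sqrt{\lambda_1}=\sqrt{J(Q,P_1)}+\sqrt{J(P_2,P_0)}$. Let $\Delta=K_0-K_1-K_2$. From \eqref{EqKL},
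\begin{align}
\Delta-\frac{\sR_1(P_1)-\sR_1(P_2)}{\lambda_1}&=\KL{P_1}{Q}+\KL{P_2}{P_0}\geq0,\label{EqDeltaA}\\
-\Delta-\frac{\sR_1(P_0)-\sR_1(Q)}{\lambda_1}&=\KL{Q}{P_1}+\KL{P_0}{P_2}\geq0.\label{EqDeltaB}
\end{align}
Let $\alpha=\phi(Q,P_0)$ and $\alpha'=\phi(P_1,P_2)$. Since $t_0=t_1+t_2$, it holds that $\frac{\dd P_1}{\dd Q}\frac{\dd P_2}{\dd Q}=e^{\Delta}\frac{\dd P_0}{\dd Q}$. Integrating the square roots gives $\Delta=2\log\cos\alpha'-2\log\cos\alpha$. The concavity of $\log\cos$ on $[0,\pi/2)$ then implies
\begin{equation}\label{EqConcave}
\Delta\leq2|\alpha-\alpha'|\tan\alpha\quad\text{and}\quad-\Delta\leq2|\alpha-\alpha'|\tan\alpha' .
\end{equation}
From the triangle inequality and Lemma~\ref{LemAngle},
\begin{equation}\label{EqTriangle}
2|\alpha-\alpha'|\leq2\phi(Q,P_1)+2\phi(P_2,P_0)\leq g/\sqrt{\lambda_1}.
\end{equation}
Bounding the tangents by Lemma~\ref{LemAngle} and combining \eqref{EqDeltaA}--\eqref{EqTriangle} proves both inequalities.

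For the last claim, write $j=4y\tanh y$. On two models, let $Q\propto(e^y,e^{-y})$ and $\sL_2/\lambda_2=(4y,0)$, so that $P_2\propto(e^{-y},e^y)$ and $J(Q,P_2)=j$. Let $\sL_1/\lambda_1=(\epsilon,0)$ for \eqref{EqHelp}, and $\sL_1/\lambda_1=(0,\epsilon)$ for \eqref{EqHarm}. As $\epsilon\to0$, the argument of $\psi$ tends to $j$, and both $J(Q,P_1)$ and $J(P_2,P_0)$ are asymptotic to $\epsilon^2/(4\cosh^2y)$. Both sides are therefore asymptotic to $\lambda_1\epsilon\tanh y$.
\end{IEEEproof}

In view of \eqref{EqJ}, the inequalities \eqref{EqHelp} and \eqref{EqHarm} involve only the design and the table. In particular, $\lambda_0J(P_1,P_2)$ is the difference between test and training errors that appears in \cite[Corollary~2]{Validation}. General regularizers do not obey such a bound. For $\lambda_1=\lambda_2=1$, assign the column $(1,2)$ to $Q$ and $P_1$, and the column $(0,0)$ to $P_2$ and $P_0$. This table has the form \eqref{EqTwoValued} and is CM, yet $g=0$ and the left-hand side of \eqref{EqHelp} equals one. No claim is made that Theorem~\ref{ThTransfer} exhausts the nonlinear constraints for this design.

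\subsection{One Dataset and Four Regularization Factors}

Let $k=1$ and $t_a=t_0+a\beta$ for $a\in\{0,1,2,3\}$, with $\beta>0$. This design also arises when copies of a dataset are aggregated under proportional regularization. The only attainable tables that are not strictly decreasing are the constant ones. The following lemma shows that tables generated by two atoms are extremal.

\begin{lemma}\label{LemRigid}
Let $r^*$ be generated by a measure $\mu^*$ consisting of exactly two atoms, and let $r$ be generated by $\mu$. If $r_0\leq r^*_0$, $r_1=r^*_1$, $r_2=r^*_2$ and $r_3\geq r^*_3$, then $\mu$ is a multiple of $\mu^*$.
\end{lemma}
\begin{IEEEproof}
Since $r_1>r_2$, the measure $\mu$ is not a point mass. The mean $\rho$ of the probability measure proportional to $e^{-tu}\dd\mu(u)$ is continuous in $t\in[t_0,t_3]$. In the interior of this interval it is smooth, and its derivative is minus the variance. Let $W(\rho)$ be this variance as a function of $\rho\in(r_3,r_0)$. Then,
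\begin{equation}\label{EqTime}
\int_{r_a}^{r_{a-1}}\frac{\dd\rho}{W(\rho)}=\beta,\qquad a\in\{1,2,3\}.
\end{equation}
Let $Y=u-\rho$ and $M_j=\E[Y^j]$ under the same probability measure. The derivatives of $M_2$ and $M_3$ with respect to $t$ are $-M_3$ and $3M_2^2-M_4$. Hence, $W'=M_3/M_2$ and
\begin{equation}\label{EqPearson}
W''+2=\frac{M_4M_2-M_3^2-M_2^3}{M_2^3}=\frac{1}{M_2^2}\,\E\left[\Big(Y^2-\frac{M_3}{M_2}Y-M_2\Big)^2\right]\geq0 ,
\end{equation}
which is Pearson's inequality \cite{Pearson}. Equality forces $\mu$ to consist of two atoms.

If $\mu^*$ has atoms $u_-<u_+$, its variance function is $W^*(\rho)=(\rho-u_-)(u_+-\rho)$. Thus, $W-W^*$ is convex on $(r_3,r_0)$. Comparing \eqref{EqTime} with its counterpart for $\mu^*$ shows that $W-W^*$ is nonpositive somewhere in $(r_3,r_2)$, zero somewhere in $(r_2,r_1)$, and nonpositive somewhere in $(r_1,r_0)$. By convexity, it vanishes on an interval. By \eqref{EqPearson}, $\mu$ consists of two atoms, which are the roots of $W=W^*$. The equality $r_1=r^*_1$ fixes the ratio of their masses.
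\end{IEEEproof}

For positive reals $p$ and $q$ with $pq>1$, it holds that $(1+p)(1+q)>4$. Define
\begin{equation}\label{EqH}
H(p,q)=\frac{s\,(pq-1)}{2\sinh s},\quad\text{where $s>0$ solves}\quad4\cosh^2\frac{s}{2}=(1+p)(1+q).
\end{equation}
The following theorem describes the attainable tables completely.

\begin{theorem}\label{ThFour}
Let $r_0>r_1>r_2>r_3$, and let $p=\frac{r_1-r_2}{r_0-r_1}$ and $q=\frac{r_1-r_2}{r_2-r_3}$. If $pq\leq1$, the table $r$ is attainable. If $pq>1$, it is attainable if and only if
\begin{equation}\label{EqFour}
\beta\,(r_1-r_2)\geq H(p,q).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Tilting and rescaling the generating measure reduces the problem to $t_0=0$ and $\beta=1$. Attainability depends only on the decrements $\delta_a=r_{a-1}-r_a$, and $p=\delta_2/\delta_1$, $q=\delta_2/\delta_3$. Four cases are considered.

\emph{Case $pq\leq1$.} Since $\delta_2^2\leq\delta_1\delta_3$, there is a positive random variable $Z$ with at most two values such that $(\delta_1,\delta_2,\delta_3)=\delta_1(1,\E[Z],\E[Z^2])$. By Lemma~\ref{LemBasic}, it suffices to obtain each positive multiple of $(1,\zeta,\zeta^2)$, with $\zeta>0$. For $\zeta\neq1$, these are the decrements generated by the laws of $-N\log\zeta$, with $N$ a Poisson variable. For $\zeta=1$, they are generated by Gaussian measures.

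\emph{Case $pq>1$ and $\delta_2=H(p,q)$.} Let $s$ be as in \eqref{EqH} and let $c=\cosh(s/2)$. Two atoms at distance $s$ generate the decrements
\begin{equation}
\delta^*_a=\frac{s\sinh(s/2)}{c+\cosh(y+(a-2)s)},
\end{equation}
where $y$ ranges over $\reals$ as the ratio of their masses varies. Let $\varrho=\cosh(\frac y2+\frac s4)/\cosh(\frac y2-\frac s4)$, which ranges over $(e^{-s/2},e^{s/2})$. Using $c+\cosh y=2\cosh(\frac y2+\frac s4)\cosh(\frac y2-\frac s4)$, the ratios $p^*$ and $q^*$ of this table satisfy $1+p^*=2c/\varrho$ and $1+q^*=2c\varrho$. Therefore,
\begin{equation}\label{EqTwoAtoms}
p^*q^*-1=2c\Big(2c-\varrho-\frac1\varrho\Big)=\frac{4c\sinh^2(s/2)}{c+\cosh y}=\frac{2\delta^*_2\sinh s}{s}.
\end{equation}
The value $\varrho=(1+q)/(2c)$ is admissible. Indeed, it satisfies $2c(2c-\varrho-1/\varrho)=pq-1>0$, and thus lies in $(e^{-s/2},e^{s/2})$. For this value, $p^*=p$ and $q^*=q$, and \eqref{EqTwoAtoms} gives $\delta^*_2=H(p,q)$. Hence, $r$ is generated by two atoms.

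\emph{Case $pq>1$ and $\delta_2<H(p,q)$.} As $\kappa$ decreases from $1$ to $(pq)^{-1/2}$, the continuous function $H(\kappa p,\kappa q)$ tends to zero. It therefore equals $\delta_2$ for some $\kappa<1$. By the previous case, two atoms generate a table $r^*$ with decrements $(\delta_1/\kappa,\delta_2,\delta_3/\kappa)$ and, after translation, with $r^*_1=r_1$. If $r$ were attainable, Lemma~\ref{LemRigid} would give $r=r^*$, which is false.

\emph{Case $pq>1$ and $\delta_2>H(p,q)$.} Let $p_\kappa=\frac{\delta_2-\eta}{\kappa\delta_1}$ and $q_\kappa=\frac{\delta_2-\eta}{\kappa\delta_3}$. Choose $\kappa_0<1$ close to one, and then $\eta>0$ small, such that
\begin{equation}
p_{\kappa_0}q_{\kappa_0}>1,\qquad\delta_2-\eta>H(p_{\kappa_0},q_{\kappa_0}),\qquad\eta^2\leq(1-\kappa_0)^2\delta_1\delta_3 .
\end{equation}
As $\kappa\to0$, the value $H(p_\kappa,q_\kappa)$ is asymptotic to the corresponding $s$, which tends to infinity. Hence, $H(p_\kappa,q_\kappa)=\delta_2-\eta$ for some $\kappa\in(0,\kappa_0)$. In the decomposition
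\begin{equation}
(\delta_1,\delta_2,\delta_3)=(\kappa\delta_1,\,\delta_2-\eta,\,\kappa\delta_3)+\big((1-\kappa)\delta_1,\,\eta,\,(1-\kappa)\delta_3\big),
\end{equation}
the first term is attainable by the second case, and the second term by the first case. Lemma~\ref{LemBasic} completes the proof.
\end{IEEEproof}

The ratios $p$ and $q$ do not involve $\beta$. Thus, when $pq>1$, four training errors alone yield the best possible lower bound on the spacing of the inverse regularization factors that produced them.

\subsection{Complexity of the General Problem}

Cyclic monotonicity can be checked in polynomial time by searching for a negative cycle. The following theorem shows that no such test exists for attainability unless $\mathrm{P}=\mathrm{NP}$. It relies on a result of Pitowsky \cite{Pitowsky}: given a symmetric rational $k\times k$ matrix $C$, it is NP-complete to decide whether $C=\E[UU^{\mathsf{T}}]$ for some random vector $U$ in $\{0,1\}^k$.

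\begin{theorem}\label{ThHard}
Given a design contained in $(\log2)\{0,1,2,3\}^k$ and a rational table, it is NP-hard to decide whether the table is attainable. It is also NP-hard to decide whether it is a limit of attainable tables.
\end{theorem}
\begin{IEEEproof}
Let $C$ be given. It can be assumed that $0<C_{ii}<1$ for all $i$. Otherwise, either the instance is trivially negative, or the coordinate is deterministic and can be removed after checking its row. For $i\in\{1,\ldots,k\}$ and $a\in\{0,1,2,3\}$, let
\begin{equation}\label{EqReduction}
t_{i,a}=(\log2)\big(\vect{1}+(a-1)e_i\big),\qquad
r_{i,a}(j)=\frac{C_{jj}+(2^{1-a}-1)C_{ij}}{1+(2^{1-a}-1)C_{ii}} .
\end{equation}
The GA indexed by $(i,a)$ uses $a$ copies of $\vect{z}_i$ and one copy of each other dataset. The indices $(i,1)$ share the same weight vector and the same column, and are identified.

If $C=\E[UU^{\mathsf{T}}]$ and $U$ has law $\pi$ on $\{0,1\}^k$, then $2^{\ip{\vect{1}}{u}}\dd\pi(u)$ generates $r$. This follows from the identity $2^{(1-a)u(i)}=1+(2^{1-a}-1)u(i)$ on $\{0,1\}^k$.

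Conversely, let $r$ be a limit of attainable tables, and take $\mu$ and $h$ from Lemma~\ref{LemLimit}. The points $t_{i,1}$ and $t_{i,2}$ lie in the interior of the convex hull of the design, so \eqref{EqNormal} gives $h_{i,1}=r_{i,1}$ and $h_{i,2}=r_{i,2}$. Applied at $t_{i,0}$ and $t_{i,3}$, it gives $h_{i,0}(i)\leq r_{i,0}(i)$ and $h_{i,3}(i)\geq r_{i,3}(i)$. The laws of $u(i)$ under $P_{i,0},\ldots,P_{i,3}$ are tilts of one measure on $\reals$, with spacing $\log2$. Moreover, $(r_{i,a}(i))_a$ is generated by two atoms at $0$ and $1$. By Lemma~\ref{LemRigid}, $u(i)\in\{0,1\}$ almost everywhere, for every $i$. Let $U$ have law $P_{1,1}$. Then, $\E[U(j)]=C_{jj}$ and
\begin{equation}
\frac{C_{jj}-\frac12\E[U(i)U(j)]}{1-\frac12C_{ii}}=h_{i,2}(j)=r_{i,2}(j).
\end{equation}
Comparison with \eqref{EqReduction} yields $\E[UU^{\mathsf{T}}]=C$. The same reduction thus proves both claims.
\end{IEEEproof}

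\section{Special Cases}

In this section, $P_1,\ldots,P_k$ are the GAs trained upon the constituent datasets and $P_0$ is the GA trained upon their aggregation. For $k=2$, this is the setting of \cite{Validation} with homogeneous priors, and Theorem~\ref{ThDichotomy}(a) applies for all regularization factors. There are three cycles of length two and two of length three. Writing them out under proportional regularization leads to the following corollary.

\begin{corollary}\label{CorFive}
Let $k=2$ and assume proportional regularization. Given a table with distinct columns $r_0,r_1,r_2$, let $A_a=\frac{n_1}{n_0}r_a(1)$ and $B_a=\frac{n_2}{n_0}r_a(2)$. The table is attainable if and only if
\begin{equation}
A_0<A_2,\qquad B_0<B_1,\qquad A_2+B_1>\max\{A_1+B_2,\ A_0+B_2,\ A_1+B_0\}.
\end{equation}
\end{corollary}

The first term of the maximum corresponds to \cite[Corollary~3]{Validation}.

In \cite[Theorem~3]{Validation}, two GAs are compared through their expected empirical risks on the aggregation of their two training datasets. Let $F_{ij}$ be this risk for $P_j$ minus that for $P_i$. The following corollary shows that such comparisons obey no consistency rule. In particular, they need not be transitive, and every tournament occurs.

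\begin{corollary}
For all dataset sizes and regularization factors, every real skew-symmetric $k\times k$ matrix is the matrix $(F_{ij})$ of some learning problem.
\end{corollary}
\begin{IEEEproof}
The design $(e_i/\lambda_i)_i$ is affinely independent. Any table in which $s_{ij}=r_j(i)-r_i(i)$ is positive for all $i\neq j$ is strictly CM, and hence attainable. Since $F_{ij}=(n_is_{ij}-n_js_{ji})/(n_i+n_j)$, the numbers $s_{ij}$ can be chosen to produce the given matrix.
\end{IEEEproof}

Finally, \cite[Theorem~4]{Validation} expresses the difference between averaging the GAs and aggregating the datasets, without determining its sign. The following corollary shows that aggregation can be worse, even on the aggregated dataset, and determines by how much.

\begin{corollary}
Let $k\geq2$ and assume proportional regularization. Then,
\begin{equation}\label{EqPrice}
\sR_0(P_0)\leq\frac{k}{k-1}\,\sR_0\Big(\frac1k\sum_{i=1}^kP_i\Big).
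\end{equation}
For every $\kappa<\frac{k}{k-1}$ and all sufficiently small $\lambda_0$, there is a learning problem with $k+1$ models and losses in $[0,1]$ in which $\sR_0(P_0)>\kappa\,\sR_0(P_i)$ for all $i\in\{1,\ldots,k\}$.
\end{corollary}
\begin{IEEEproof}
Here $t_0=\sum_{i=1}^k t_i$ and $\sR_0(P_a)=\lambda_0\ip{t_0}{r_a}$. From \eqref{EqJ} and the nonnegativity of the loss,
\begin{equation}
\ip{t_0-t_i}{r_0}\leq\ip{t_0-t_i}{r_i}\leq\ip{t_0}{r_i}.
\end{equation}
Summing over $i$ proves \eqref{EqPrice}.

For the second claim, take datasets of equal size, so that the design is $(k\lambda_0)^{-1}$ times $e_1,\ldots,e_k,\vect{1}$. Let $r_i=\vect{1}-e_i$ and $r_0=(1-\epsilon)\vect{1}$, with $\epsilon\in(0,\frac12)$. For the unscaled design, the choice $c_0=0$ and $c_i=1-\frac32\epsilon$ in \eqref{EqGaps} gives $d_{ji}=1$, $d_{0i}=\frac{\epsilon}{2}$ and $d_{i0}=(k-\frac32)\epsilon$ for distinct $i,j\geq1$. Hence, $r$ is strictly CM, and Theorem~\ref{ThCold} applies to the table with columns $\epsilon\vect{1}+\frac12r_a$. For this table, the ratio $\sR_0(P_0)/\sR_0(P_i)$ tends to $\frac{k}{k-1}$ as $\epsilon\to0$.
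\end{IEEEproof}

\end{document}
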